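# Stability of 1-Bit Compressed Sensing via $l_p$-Minimization: An Exact Condition and Recovery with $k$ Linear Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $l_p$-minimization, $0<p\le1$, subject to $m$ sign measurements and a quadratic constraint on $l$ linear measurements of a signal in $\mathbb R^n$. The model is stable of order $k$ if the error of every approximate minimizer is bounded linearly by the best $k$-term error, the noise level, and the optimality tolerance, with a constant that may depend on the matrices. We prove that a layered null space property is necessary and sufficient for stability, with or without noise and with no rank assumption. If stability is required for all sign vectors, the signs are of no help when $p=1$. When $p<1$, suitably designed matrices give such stability with $l=k$, the least possible number, and $m=O(k^3\log^8n)$. Conversely, if $l=k\ge3$ and $n\ge k^3$, every decoder that is stable for all signals needs $m=\Omega(k^3\log n/\log k)$. For $p<1$ and an unrestricted number of designed sign measurements, we also determine the optimal coefficient of the $k$-term error.

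## 1. Introduction

Compressed sensing (CS) recovers a sparse signal from linear measurements through the problem

$$\min\|z\|_0\quad\text{s.t. }Bz=b,\tag{1}$$

where $B\in\mathbb R^{l\times n}$ [1, 2]. The objective is usually relaxed to $\|z\|_p^p$ with $0<p\le1$. For $p=1$, all $k$-sparse signals are recovered exactly if and only if $B$ has the null space property (NSP) of order $k$ [3–5]:

$$\|v_S\|_1<\|v_{S^c}\|_1\quad\text{for all }v\in\ker B\setminus\{0\},\ |S|\le k.\tag{2}$$

For $k\ge2$, this forces $l=\Omega(k\log(en/k))$ [6], and no method succeeds with $l<\min\{2k,n\}$. A stability theory for $l_1$-minimization based on the weak range space property (RSP) was developed in [7, 8].

In 1-bit CS [9], one observes $y=\operatorname{sign}(Ax)$ with $A\in\mathbb R^{m\times n}$. Signs alone leave a positive worst-case error even for sparse unit vectors [10]. Accordingly, the recent instance optimal bound of Chen and Maleki [11] contains an additive term of order $k/m$, up to logarithms. On the other hand, $O(k^2\log n)$ signs determine the support of every $k$-sparse vector, and this number is nearly optimal [12]. Signs and linear measurements also occur together, for instance when sensors saturate [13]. We consider the model

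$$\min\|z\|_p^p\quad\text{s.t. }\operatorname{sign}(Az)=y,\quad\|b-Bz\|_2\le\epsilon.\tag{3}$$

Lian, Zhou, Tang, and Sun [14] studied (3) for $p=1$. Their main result [14, Theorem 2] assumes that the stacked matrix $(A;B)$ has full row rank and that a restricted weak RSP holds, and it bounds the normalized error of some solution. The bound contains a polytope approximation error and a term $\|Ax-\alpha y\|_1$, with $\alpha>0$ small, which in general does not vanish for sparse signals and exact data. No necessary condition is given for noisy data, and the case $0<p<1$ is posed there as an open problem.

The feasible set of (3) need not be closed, so a minimizer may fail to exist. For $\zeta\ge0$, we call a feasible $x^*$ a *$\zeta$-solution* if $\|x^*\|_p^p$ exceeds the infimum by at most $\zeta^p$. We say that (3) is *stable of order $k$ at $y$* if there is a constant $C=C(A,B,y,k,p)$ such that

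$$\|x-x^*\|_2\le C\big(\sigma_k(x)_1+\epsilon+\zeta\big)\tag{4}$$

for all $b$, all $\epsilon,\zeta\ge0$, all feasible $x$, and all $\zeta$-solutions $x^*$. Here $\sigma_k(x)_1$ is the $l_1$-distance from $x$ to the $k$-sparse vectors. For nonzero $x$ and $x^*$,

$$\left\|\frac{x}{\|x\|_2}-\frac{x^*}{\|x^*\|_2}\right\|_2\le\frac{2}{\|x\|_2}\|x-x^*\|_2,\tag{5}$$

so (4) also controls the normalized error considered in [14]. We call (3) *uniformly stable* if it is stable at every $y\in\operatorname{sign}(A\mathbb R^n)$. More generally, a map $\Delta$ is a *stable decoder* of order $k$ with constant $C$ if

$$\|x-\Delta(\operatorname{sign}(Ax),Bx)\|_2\le C\sigma_k(x)_1\quad\text{for all }x\in\mathbb R^n.\tag{6}$$

Uniform stability yields such a decoder: take $\epsilon=0$ and a cluster point of $\zeta$-solutions as $\zeta\to0$.

This paper has three main results.

(i) For $0<p\le1$ and arbitrary matrices, stability at $y$ is equivalent to a layered NSP (Theorems 1 and 2). This addresses the open problem of [14]. The bound holds for every solution and contains neither of the two extra terms above. Example 1 shows that the hypothesis of [14] cannot give such a bound.

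(ii) For $p=1$, uniform stability is equivalent to (2), whatever $A$ is (Corollary 2). For $p<1$, it holds for a suitable $A$ exactly when every $k$ columns of $B$ are linearly independent. With sufficiently many signs, the coefficient of $\sigma_k(x)_1$ is then arbitrarily close to the best possible for any decoder (Theorem 3).

(iii) For $p<1$, suitable $A$ and $B$ give uniform stability with $l=k$ and $m=O(k^3\log^8n)$ (Theorem 5). No stable decoder has $l<k$. For $l=k\ge3$ and $n\ge k^3$, this value of $m$ is optimal among all stable decoders up to logarithmic factors (Theorem 4).

As in [14], the stability constants depend on the matrices, and they may be very large when $l=k$. We do not claim an efficient algorithm for (3) when $p<1$.

We use the following notation. Throughout, $1\le k<n$, $[n]=\{1,\dots,n\}$, and $\operatorname{sign}(0)=0$. Logarithms are natural unless a base is shown. The rows of $A$ are $A_i$, the coordinate vectors are $e_j$, and $t^+=\max\{t,0\}$. For $F\subseteq[n]$, we write $\mathbf 1_F$ for its indicator vector, $x_F$ for $x$ with the entries outside $F$ set to zero, and $x(F)=\sum_{j\in F}x_j$. A *fiber* of a map is the preimage of a point.

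## 2. Reformulation of (3)

We always assume that $y\in\operatorname{sign}(A\mathbb R^n)$. Define

$$\begin{aligned}\Omega_y&=\{z:\operatorname{sign}(Az)=y\},\\ K_y&=\{z:\ y_iA_iz\ge0\text{ if }y_i\ne0,\ \ A_iz=0\text{ if }y_i=0\}.\end{aligned}\tag{7}$$

The violation of the constraints of the polyhedral cone $K_y$ is measured by

$$\nu_y(x)=\sum_{y_i\ne0}(-y_iA_ix)^++\sum_{y_i=0}|A_ix|.$$

Two vectors $x$ and $z$ are called *compatible* if

$$(A_ix)(A_iz)\ge0\quad\text{for all }i\in[m].\tag{8}$$

The next lemma allows us to pass between $\Omega_y$ and $K_y$.

**Lemma 1.**

(i) If $z\in K_y$, $w\in\Omega_y$, and $t>0$, then $z+tw\in\Omega_y$.

(ii) Any two vectors of $K_y$ are compatible.

(iii) If $x$ and $z$ are compatible, then $\operatorname{sign}(A((1-t)x+tz))$ is constant for $0<t<1$.

*Proof.* If $y_i=0$, then $A_i$ vanishes on $K_y$. Otherwise $y_iA_i$ is nonnegative on $K_y$ and positive on $\Omega_y$. This gives (i) and (ii). For (iii), the numbers $A_ix$ and $A_iz$ do not have opposite signs, so every combination of them with positive weights has the sign of their sum. ∎

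## 3. Stability Analysis

We first recall the hypothesis of [14] and show that it does not imply (4).

**Definition 1** (restricted weak RSP [14]). The pair $(A^T,B^T)$ has the restricted weak RSP of order $k$ with respect to $y$ if the following holds. For all disjoint $S_1,S_2\subseteq[n]$ with $|S_1|+|S_2|\le k$, some vector $A^Tw+B^Th$ with $y_iw_i\ge0$ for all $i$ lies in $[-1,1]^n$, equals $1$ on $S_1$, and equals $-1$ on $S_2$.

**Example 1.** Let $k=1$, $y=(1,1)^T$, and

$$A=\begin{pmatrix}3&1&-3\\1&3&-3\end{pmatrix},\qquad B=(1,\ 1,\ -2).$$

The matrix $(A;B)$ is invertible. The vectors $A_1-2B=(1,-1,1)$, $A_2-2B=(-1,1,1)$, and $B/2$ verify Definition 1. For $b=1$ and $\epsilon=0$, the 1-sparse vector $x=e_1$ is feasible. However, $Bz=1$ implies $\|z\|_p\ge\|z\|_1\ge1/2$, with equality throughout only at the feasible point $-e_3/2$. Thus, for every $0<p\le1$, the unique solution of (3) is orthogonal to $x$.

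For $p<1$, a bounded change in a very large entry hardly affects $\|z\|_p^p$. This effect appears in the fixed-support recovery conditions of Wang, Xu, and Tang [15]. It leads us to delete coordinates from the objective, as is done in partial sparse recovery [16]. In our setting, the cone $K_y$ determines which coordinates may be deleted.

**Definition 2** (layered NSP). Let $0<p\le1$. The pair $(A,B)$ has the layered $l_p$-NSP of order $k$ with respect to $y$ if, for all distinct $x,z\in K_y$ with $\|x\|_0\le k$ and $Bx=Bz$, the inequality

$$\|x_{T^c}\|_p<\|z_{T^c}\|_p\tag{9}$$

holds for $T=\emptyset$ and, when $p<1$, also for every $T\subseteq\operatorname{supp}(x)$ that is the support of a vector in $K_y$.

**Theorem 1.** *Let $0<p\le1$. If (3) is stable of order $k$ at $y$, then $(A,B)$ has the layered $l_p$-NSP of order $k$ with respect to $y$. It suffices to assume (4) only for $\epsilon=0$, or only for $\epsilon>0$.*

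*Proof.* Let $x,z$ be as in Definition 2, and fix $w\in\Omega_y$. For $t>0$, put

$$x^t=x+tw,\qquad z^t=z+tw,\qquad b=Bx^t.$$

Take $\epsilon=0$ or $\epsilon=t$, according to the assumption. By Lemma 1, both $x^t$ and $z^t$ are feasible. Let $V_t$ be the infimum in (3).

Since $\sigma_k(x^t)_1\to0$ as $t\to0$, inequality (4) shows that any choice of $t$-solutions converges to $x$. Hence $V_t\to\|x\|_p^p$. Moreover, $z^t$ is a $\zeta_t$-solution with $\zeta_t^p=\|z^t\|_p^p-V_t$. Applying (4) to $x^t$ and $z^t$ and letting $t\to0$ gives

$$0<\|z-x\|_2^p\le C^p\big(\|z\|_p^p-\|x\|_p^p\big).\tag{10}$$

This proves (9) for $T=\emptyset$.

Now let $p<1$, and let $u\in K_y$ have support $T\subseteq\operatorname{supp}(x)$. For every $M>0$, inequality (10) applies to $x+Mu$ and $z+Mu$. For $i\in T$,

$$|z_i+Mu_i|^p-|x_i+Mu_i|^p\to0\quad\text{as }M\to\infty.$$

Therefore $\|z-x\|_2^p\le C^p(\|z_{T^c}\|_p^p-\|x_{T^c}\|_p^p)$, which gives (9). ∎

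For the converse, we apply Hoffman's error bound to the system $x'\in K_y$, $Bx'=Bz$. Its constant does not depend on the right-hand side.

**Lemma 2** (Hoffman [17]). There is a constant $H=H(A,B,y)$ such that, for all $x\in\mathbb R^n$ and $z\in K_y$, some $x'\in K_y$ satisfies $Bx'=Bz$ and

$$\|x-x'\|_2\le H\big(\nu_y(x)+\|Bx-Bz\|_2\big).$$

**Theorem 2.** *Let $0<p\le1$, and let $(A,B)$ have the layered $l_p$-NSP of order $k$ with respect to $y$. There is a constant $C=C(A,B,y,k,p)$ such that, for all $b$, all $\epsilon,\zeta\ge0$, every $\zeta$-solution $x^*$ of (3), and every $x\in\mathbb R^n$,*

$$\|x-x^*\|_2\le C\Big(\sigma_k(x)_1+\epsilon+\zeta+\big(\|b-Bx\|_2-\epsilon\big)^++\nu_y(x)\Big).\tag{11}$$

*In particular, (4) holds whenever $x$ is feasible.*

*Proof.* The first three steps produce a constant $C_0$ such that

$$\|z-x\|_2\le C_0\big(\sigma_k(x)_1+\zeta\big)\tag{12}$$

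whenever $x,z\in K_y$, $Bx=Bz$, and $\|z\|_p^p\le\|x\|_p^p+\zeta^p$. The last step deduces (11).

*Step 1. Choosing a sequence.* Suppose that no $C_0$ exists. By homogeneity, there are triples $(x^j,z^j,\zeta_j)$ satisfying the hypotheses of (12) with

$$\|z^j-x^j\|_2=1,\qquad\sigma_k(x^j)_1+\zeta_j\to0.$$

By a *form* we mean one of the $n$ coordinate functions or one of the $m$ rows of $A$. After passing to a subsequence, we may assume that:

- $z^j-x^j\to h$, where $\|h\|_2=1$ and $Bh=0$;
- $x^j_{S^c}\to0$ for a fixed set $S$ with $|S|=k$;
- every form has a limit in $[-\infty,\infty]$ along $x^j$.

Call a form *bounded* if its limit is finite, and *unbounded* otherwise.

*Step 2. Constructing a limiting pair.* Let $W$ be the common kernel of the bounded forms. Write $x^j=\xi^j+u^j$ with $\xi^j\in W^\perp$ and $u^j\in W$. The bounded forms separate the points of $W^\perp$, so $\xi^j$ converges to some $\xi$. Each unbounded form therefore has the same infinite limit along $u^j$ as along $x^j$.

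Fix $u=u^j$ with $j$ so large that each unbounded form has at $u$ the sign of its limit. If a row $A_i$ is unbounded, this sign is $y_i$. The bounded forms vanish at $u$. Hence $u\in K_y$, and $T=\operatorname{supp}(u)\subseteq S$ is exactly the set of unbounded coordinates.

Put $x=\xi+Mu$ and $z=x+h$. For large $M$, each unbounded form has the sign of its limit at both $x$ and $z$. The values of a bounded form at $x$ and $z$ are its limits along $x^j$ and $z^j$, respectively. Consequently,

$$x,z\in K_y,\qquad x\ne z,\qquad Bx=Bz,\qquad T\subseteq\operatorname{supp}(x)\subseteq S.$$

*Step 3. Comparing the objectives.* Let $i\in T$. If $p<1$, then $|z_i^j|^p-|x_i^j|^p\to0$. If $p=1$, this difference tends to $\operatorname{sign}(u_i)h_i=|z_i|-|x_i|$. Thus

$$\lim_{j\to\infty}\big(\|z^j\|_p^p-\|x^j\|_p^p\big)=\begin{cases}\|z_{T^c}\|_p^p-\|x_{T^c}\|_p^p,&p<1,\\ \|z\|_1-\|x\|_1,&p=1.\end{cases}$$

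The right side is positive by (9), whereas the left side is at most $\lim_j\zeta_j^p=0$. This contradiction proves (12).

*Step 4. Allowing noise and infeasible signals.* Let $x$ and $x^*$ be as in the theorem. Lemma 2 gives $x'\in K_y$ with $Bx'=Bx^*$ and

$$\|x-x'\|_2\le H\Big(\nu_y(x)+2\epsilon+\big(\|b-Bx\|_2-\epsilon\big)^+\Big).$$

By Lemma 1, the point $(1-t)x'+tx^*$ is feasible for $0<t\le1$. Letting $t\to0$ shows that $\|x^*\|_p^p\le\|x'\|_p^p+\zeta^p$. Hence (12) yields

$$\|x^*-x'\|_2\le C_0\big(\sigma_k(x')_1+\zeta\big)\le C_0\big(\sigma_k(x)_1+\sqrt n\,\|x-x'\|_2+\zeta\big).$$

The triangle inequality now gives (11). ∎

**Corollary 1.** *For $0<p\le1$, problem (3) is stable of order $k$ at $y$ if and only if $(A,B)$ has the layered $l_p$-NSP of order $k$ with respect to $y$.*

Neither proof uses convexity of the noise constraint. Corollary 1 therefore remains valid for the constraint $\|b-Bz\|_q\le\epsilon$ with any fixed $q>0$, the constant then depending on $q$ as well.

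Without sign constraints, exact and robust recovery by $l_p$-minimization are equivalent; see [18], which also treats other penalties. The next example shows that the nonempty sets $T$ in Definition 2 cannot be omitted.

**Example 2.** Let $p=1/2$, $k=2$, $A=I_4$, and $y=(1,1,1,1)^T$. Let $\ker B$ be spanned by $v=(1,-4,1,1)^T$. Suppose that $x\ge0$ is 2-sparse and $z=x+tv\ge0$ with $t\ne0$. Then $t>0$ and $x_2>0$, so at least two of $x_1,x_3,x_4$ vanish. These three coordinates increase the objective by more than $2\sqrt t$, while the second coordinate decreases it by at most $2\sqrt t$. Thus (9) holds for $T=\emptyset$. It fails for $x=(1,4,0,0)^T$, $z=(2,0,1,1)^T$, and $T=\{1\}$, so (3) is not stable at $y$.

We now turn to uniform stability, where the cases $p=1$ and $p<1$ behave differently.

**Corollary 2.** *For $p=1$ and any $A$, problem (3) is uniformly stable of order $k$ if and only if $B$ satisfies (2).*

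*Proof.* Assume (2). If $x$ has support $S$ with $|S|\le k$ and $v\in\ker B\setminus\{0\}$, then

$$\|x+v\|_1-\|x\|_1\ge\|v_{S^c}\|_1-\|v_S\|_1>0.$$

Theorem 2 therefore applies to every $y$.

Conversely, assume uniform stability, and let $v\in\ker B\setminus\{0\}$ and $|S|\le k$. Put $x=-v_S$ and $z=x+tv$. For small $t\in(0,1)$, every row of $A$ that is nonzero at $x$ has the same sign at $z$. Hence $x,z\in K_y$ for $y=\operatorname{sign}(Az)$. Theorem 1 gives

$$\|v_S\|_1<(1-t)\|v_S\|_1+t\|v_{S^c}\|_1,$$

which is (2). ∎

To treat $p<1$, define

$$\kappa_k(B)=\sup_{v\in\ker B\setminus\{0\}}\frac{\|v\|_2}{\sigma_k(v)_1},\tag{13}$$

with $\kappa_k(B)=0$ if $B$ is injective. By compactness, this number is finite exactly when every $k$ columns of $B$ are linearly independent. Without sign measurements, the best constant of a stable decoder lies between $\kappa_{2k}(B)$ and $2\kappa_{2k}(B)$, by a result of Cohen, Dahmen, and DeVore [4]. Sign measurements reduce the order from $2k$ to $k$.

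**Theorem 3.**

(i) *For any $A$ and $B$, the constant of a stable decoder of order $k$ is at least $\kappa_k(B)$. In particular, such a decoder requires $l\ge k$.*

(ii) *Let $\kappa_k(B)<\infty$, $0<p<1$, and $\delta>0$. There are a matrix $A$ and a constant $C$ such that, for all data $(y,b,\epsilon)$, all $\zeta\ge0$, every feasible $x$, and every $\zeta$-solution $x^*$ of (3),*

$$\|x-x^*\|_2\le(1+\delta)\,\kappa_k(B)\,\sigma_k(x)_1+C(\epsilon+\zeta).\tag{14}$$

*Proof.* (i) Let $v\in\ker B$. All signals $tv$ with $t>0$ give the same data, and hence the same output $\hat x$. Letting $t\to0$ in (6) shows that $\hat x=0$. Taking $t=1$ then gives $\|v\|_2\le C\sigma_k(v)_1$.

(ii) Write $\kappa=\kappa_k(B)$. Splitting a vector along $\ker B$ and its orthogonal complement gives a constant $\tau=\tau(B,k)$ with

$$\|h\|_2\le\kappa\,\sigma_k(h)_1+\tau\|Bh\|_2\quad\text{for all }h\in\mathbb R^n.$$

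Put $\Lambda=\sqrt n(\kappa n+2\tau)$, and choose a positive integer $N$ such that

$$2n/N\le\delta,\qquad c_0:=1-2^{-p}-nN^{-p}-\Lambda N^{p-1}>0.$$

Let $A$ have the rows $(e_j-te_i)^T$, where $i,j\in[n]$ and $t$ runs through the multiples of $1/N$ in $[-N,N]$.

Set $z=x^*$ and $h=z-x$. The rows with $t=0$ give $\operatorname{sign}(z)=\operatorname{sign}(x)$. Let $S$ index $k$ largest entries of $x$ in modulus. Since $\|Bh\|_2\le2\epsilon$,

$$\|h\|_2\le\kappa\|h_{S^c}\|_1+2\tau\epsilon.\tag{15}$$

Choose $i\notin S$ maximizing $|x_i|$, and put $\alpha=|x_i|$ and $\beta=|z_i|$. If $\alpha=0$, then $h_{S^c}=0$ and (14) follows. Otherwise $\beta>0$, and the numbers $|x_j|/\alpha-t$ and $|z_j|/\beta-t$ have the same sign for each $j$ and each grid point $t\ge0$. Hence every $j$ satisfies

$$\left|\frac{|x_j|}{\alpha}-\frac{|z_j|}{\beta}\right|\le\frac1N\qquad\text{or}\qquad|z_j|>N\beta.\tag{16}$$

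For $j\notin S$, the grid point $t=1$ gives $|z_j|\le\beta$, so the first alternative holds.

If $\beta\le2\alpha$, then for $j\notin S$,

$$|h_j|\le|\beta/\alpha-1|\,|x_j|+\beta/N\le|x_j|+2\alpha/N.$$

Since $\alpha\le\sigma_k(x)_1$, we obtain $\|h_{S^c}\|_1\le(1+\delta)\sigma_k(x)_1$, and (15) gives (14).

If $\beta>2\alpha$, then $\|h_{S^c}\|_1\le n\beta$. By (15), it suffices to prove $\beta\le\max\{\epsilon,c_0^{-1/p}\zeta\}$. Suppose that $\beta>\epsilon$, so that $\|h\|_1\le\Lambda\beta$ by (15). In the first alternative of (16), we have $|x_j|\le|z_j|+\beta/N$, and therefore

$$|x_j|^p-|z_j|^p\le(\beta/N)^p.$$

In the second, concavity gives $|x_j|^p-|z_j|^p\le(N\beta)^{p-1}|h_j|$. At the index $i$, we have $|z_i|^p-|x_i|^p\ge(1-2^{-p})\beta^p$. Summing these estimates yields

$$\zeta^p\ge\|z\|_p^p-\|x\|_p^p\ge c_0\beta^p,$$

as required. ∎

## 4. Measurement Analysis

Theorem 3 shows that $l=k$ is the least possible number of linear measurements, but its matrix $A$ has more than $n^2$ rows. We now determine, up to logarithmic factors, how many signs are needed when $l=k$ and $n\ge k^3$.

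The lower bound adapts an argument of Acharya, Bhattacharyya, and Kamath [12], in which large entries hide small ones. Here stability forces the support pattern of $A$ to be a $(2,k-1)$-cover-free family. Bounds for such families are known [19]; we derive the one we need from the following result.

**Lemma 3** (Füredi [20]). Let $r\ge2$. Suppose that a family of more than $r$ subsets of a $t$-element set has no member contained in the union of $r$ others. Then it has at most $r+\binom tq$ members, where $q=\big\lceil(t-r)/\binom{r+1}2\big\rceil$.

**Theorem 4.** *Let $k\ge3$, $n\ge k^3$, $A\in\mathbb R^{m\times n}$, and $B\in\mathbb R^{k\times n}$. If a stable decoder of order $k$ exists, with any constant, then*

$$m\ge\frac{k^3\log(n-k)}{48\log(2k^2)}.\tag{17}$$

*Proof.* First, two distinct $k$-sparse vectors $x,z$ with $Bx=Bz$ cannot be compatible. Otherwise, by Lemma 1, all points of the open segment between them give the same data. Letting the point tend to each endpoint in (6) shows that the output equals both $x$ and $z$.

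Let $|T|=k-1$, and let $i,j\notin T$ be distinct. Since $B$ has $k$ rows, some nonzero $v\in\ker B$ is supported in $T\cup\{i,j\}$. Choose $u$ supported in $T$ such that $au\ne0$ for every row $a$ of $A$ with $a_T\ne0$. The vectors

$$x=Mu+v_T+v_ie_i,\qquad z=Mu-v_je_j$$

are $k$-sparse and differ by $v$. Hence $(ax)(az)<0$ for some row $a$. For large $M$, this is impossible unless $a_T=0$, in which case the product equals $-a_ia_jv_iv_j$. Thus some row of $A$ vanishes on $T$ and is nonzero at both $i$ and $j$.

Put $s=\lfloor k/2\rfloor$ and $r=k-s\ge2$. For $i\in[s]$, let $\mathcal R_i$ be the set of rows whose support meets $[s]$ exactly in $\{i\}$. These sets are disjoint. Fix $i$, let $t=|\mathcal R_i|$, and for $j>s$ let $U_j$ consist of the rows in $\mathcal R_i$ that are nonzero at $j$.

Apply the preceding conclusion with $T=([s]\setminus\{i\})\cup\{j_1,\dots,j_r\}$, where $j,j_1,\dots,j_r>s$ are distinct. It shows that none of the $n-s$ sets $U_j$ is covered by $r$ others. In particular, these sets are distinct and $t\ge r+1$. The number $q$ in Lemma 3 then satisfies $q\ge1$ and $t\le qr(r+3)/2$. Since $r\le(k+1)/2$ and $k\ge3$,

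$$n-k\le\binom tq\le\left(\frac{er(r+3)}2\right)^q\le(2k^2)^q.$$

As $n-k>2k^2$, we have $q\ge2$. Therefore

$$t>(q-1)\binom{r+1}2\ge\frac{qk^2}{16}\ge\frac{k^2\log(n-k)}{16\log(2k^2)}.$$

Summing over the $s\ge k/3$ sets $\mathcal R_i$ proves (17). ∎

By [12], $O(k^2\log n)$ signs and $k$ generic linear measurements recover all $k$-sparse signals exactly. Theorem 4 shows that stability requires more signs by a factor of order at least $k/\log k$.

For the upper bound, set

$$\lambda=\log(en/k),\qquad D=8\lceil\lambda\rceil,\qquad R=2048k,\qquad L=\lceil\log_2(96kD)\rceil.$$

The first ingredient is a standard expander matrix.

**Lemma 4.** There are maps $\chi_1,\dots,\chi_D:[n]\to[R]$ such that the $DR\times n$ matrix $\Phi$, whose rows are the indicator vectors of their fibers, has the NSP of order $k$.

*Proof.* We use the following result of Berinde et al. [21]; see also [5, Chapter 13]. Suppose that a bipartite graph is left $D$-regular and that each set $J$ of at most $2k$ left vertices has at least $(1-\vartheta)D|J|$ neighbors, where $\vartheta<1/6$. Then its adjacency matrix, with columns indexed by the left vertices, has the NSP of order $k$.

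Choose all $\chi_d(j)$ independently and uniformly, and join $j$ to $(d,\chi_d(j))$ for each $d$. Put $q=D/8$. For $|J|=s\le2k$, expose the $sD$ edges from $J$ one at a time. Each repeats an earlier endpoint with conditional probability at most $s/R$. The probability of at least $sq$ repetitions is thus at most

$$2^{sD}(s/R)^{sq}=\big(s/(8k)\big)^{sq}.$$

Moreover,

$$\frac{en}{s}\Big(\frac{s}{8k}\Big)^q\le\frac{en}{2k}\,4^{-q}<\frac12.$$

A union bound shows that expansion with $\vartheta=1/8$ fails with probability at most $\sum_{s=1}^{2k}2^{-s}<1$. ∎

Fix these maps and the matrix $\Phi$.

**Definition 3.** A family $\mathcal F$ of subsets of $[n]$ *resolves* $S\subseteq[n]$ if the following holds. Whenever $w\in\mathbb R^n$ satisfies $w(F)=0$ for all $F\in\mathcal F$ disjoint from $S$, there is a vector $c$ supported in $S$ with $\Phi w=\Phi c$.

The next lemma resolves a given set with a family of size nearly linear in $k$. Its proof borrows the idea of routing through a butterfly network while merging packets with a common destination (Ranade [22]), together with two-level hashing (Fredman, Komlós, and Szemerédi [23]).

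**Lemma 5.** There is a random family $\mathcal F$ of at most $D(24kL^6+R)$ subsets of $[n]$ that resolves each fixed set $S$ with $|S|\le k$ with probability at least $1/2$.

*Proof.* Let $r\ge0$ be the least integer with $2^rL\ge6k$. If $r\ge1$, then $2^r<12k/L$ and $r+1\le L$. Thus $(r+1)2^r\le12k$ in all cases.

*Step 1. Constructing $\mathcal F$.* Choose independent, uniformly random maps

$$g:[n]\to\{0,1\}^r,\qquad\pi:[R]\to\{0,1\}^r,\qquad\psi_1,\dots,\psi_L:[n+R]\to[L^2].$$

For $d\in[D]$ and $0\le t\le r$, let $v_{d,t}(j)\in\{0,1\}^r$ consist of the first $t$ bits of $\pi(\chi_d(j))$ followed by the last $r-t$ bits of $g(j)$. Then $v_{d,0}=g$ and $v_{d,r}=\pi\circ\chi_d$. The word $v_{d,t+1}(j)$ is determined by $v_{d,t}(j)$ and $\chi_d(j)$, and it can differ from $v_{d,t}(j)$ only in position $t+1$.

Let $\mathcal F$ consist of the nonempty fibers of the following maps on $[n]$, for all $d\in[D]$, $a,a'\in[L]$, and $0\le t<r$:

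(a) $(g,\ \psi_a,\ \psi_{a'}\circ\chi_d)$;

(b) $(v_{d,t},\ v_{d,t+1},\ \psi_a\circ\chi_d,\ \psi_{a'}\circ\chi_d)$;

(c) $\chi_d$.

A map of type (a), (b), or (c) has at most $2^rL^4$, $2^{r+1}L^4$, or $R$ nonempty fibers, respectively. Hence

$$|\mathcal F|\le DL^6\,2^r(1+2r)+DR\le D(24kL^6+R).$$

*Step 2. Separating $S$ locally.* For $\omega\in\{0,1\}^r$, $d\in[D]$, and $0\le t\le r$, put

$$X_\omega=\{j\in S:g(j)=\omega\},\qquad X_{d,t,\omega}=\{\chi_d(j):j\in S,\ v_{d,t}(j)=\omega\}.$$

There are at most $24kD$ such sets. The size of each is a sum of independent indicator variables. This is clear for $X_\omega$. For $X_{d,t,\omega}$, membership of a value $\beta$ depends only on $\pi(\beta)$ and on those $g(j)$ with $\chi_d(j)=\beta$. Since each $v_{d,t}(j)$ is uniformly distributed, each of these sets $X$ has expected size at most $k2^{-r}\le L/6$. Therefore

$$\Pr(|X|\ge L)\le\frac{(L/6)^L}{L!}\le2^{-L}.$$

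Condition on $g$ and $\pi$. If $|X|<L$, the maps $\psi_a$ fail to be injective on $X$ independently, each with probability at most $\binom L2/L^2\le1/2$. Hence, with probability at least $1-48kD\,2^{-L}\ge1/2$, every one of these sets admits an injective $\psi_a$. Assume that this event occurs, and choose corresponding indices $a(\omega)$ and $a(d,t,\omega)$.

*Step 3. Building chains of maps.* Define, for $j\in[n]$,

$$f(j)=\big(g(j),\ \psi_{a(g(j))}(j)\big),\qquad f_{d,t}(j)=\big(v_{d,t}(j),\ \psi_{a(d,t,v_{d,t}(j))}(\chi_d(j))\big).$$

The map $f$ is injective on $S$. For each $d$, any two consecutive maps $\phi,\phi'$ of the chain

$$f,\ f_{d,0},\ f_{d,1},\ \dots,\ f_{d,r},\ \chi_d$$

have the following properties.

(P1) Every nonempty fiber of $(\phi,\phi')$ belongs to $\mathcal F$.

(P2) If $j,j'\in S$ and $\phi(j)=\phi(j')$, then $\phi'(j)=\phi'(j')$.

For (P1), fixing the first components of the maps fixes the indices of the $\psi_a$ involved. The joint fibers are thus of type (a) in the first link and of type (b) in the middle links. In the last link they are of type (c), because $f_{d,r}$ is a function of $\chi_d$.

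For (P2), the first link is covered by the injectivity of $f$ on $S$. If $f_{d,t}(j)=f_{d,t}(j')$ with $j,j'\in S$, then $v_{d,t}(j)=v_{d,t}(j')$, and Step 2 gives $\chi_d(j)=\chi_d(j')$. These two values determine the next map in the chain.

*Step 4. Resolving $S$.* Let $w$ be as in Definition 3. For $j\in S$, let $c_j$ be the sum of $w$ over the fiber of $f$ containing $j$, and set $c_j=0$ for $j\notin S$. The vector $w'=w-c$ also sums to zero on every member of $\mathcal F$ disjoint from $S$. Call a map *null* if $w'$ sums to zero on each of its fibers.

The map $f$ is null. For fibers meeting $S$, this follows from the definition of $c$. By (P1), every other fiber is a disjoint union of members of $\mathcal F$ that miss $S$.

Suppose that $\phi$ is null and that $\phi'$ follows it in a chain. Each fiber of $\phi$ splits into fibers of $(\phi,\phi')$, and by (P2) at most one of these pieces meets $S$. By (P1), $w'$ sums to zero on the pieces that miss $S$, and hence also on the remaining piece. Thus $\phi'$ is null.

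By induction, every $\chi_d$ is null, which means that $\Phi w=\Phi c$. ∎

**Theorem 5.** *There is an absolute constant $C_*$ with the following property. For all $1\le k<n$ and $0<p_0<1$, there are $B\in\mathbb R^{k\times n}$ and $A\in\mathbb R^{m\times n}$ with*

$$m\le C_*\,k^3\lambda^2\log^6(ek\lambda),\qquad\lambda=\log(en/k),\tag{18}$$

*such that (3) is uniformly stable of order $k$ for every $p\in(0,p_0]$. Moreover, (11) holds for each such $p$ and every $y\in\operatorname{sign}(A\mathbb R^n)$.*

*Proof.* We construct the matrices and then verify Definition 2.

*Step 1. Constructing $B$.* By Lemma 4, every $k$ columns of $\Phi$ are linearly independent. Each $k\times k$ minor of $G\Phi$ is therefore a nonzero polynomial in $G\in\mathbb R^{k\times DR}$. Choose $G$ at which none of these minors vanishes, and put $B=G\Phi$. By compactness, there is $\gamma\ge1$ with

$$\|h\|_1\le\gamma\,\sigma_k(h)_1\quad\text{for all }h\in\ker B.\tag{19}$$

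*Step 2. Choosing the supports.* Let $Q=\lceil4ek^2\lambda\rceil$. Take independent copies $\mathcal F_1,\dots,\mathcal F_Q$ of the family in Lemma 5. Independently, form sets $E_1,\dots,E_Q$ by including each element of $[n]$ independently with probability $1/k$.

For $|S|\le k$ and $i\in S$, say that $q\in[Q]$ *serves* $(S,i)$ if $\mathcal F_q$ resolves $S$ and $E_q\cap S=\{i\}$. This has probability at least $1/(2ek)$. There are at most $ke^{k\lambda}$ pairs $(S,i)$, and

$$ke^{k\lambda}\Big(1-\frac1{2ek}\Big)^Q\le ke^{-k\lambda}<1.$$

Fix a realization in which every pair is served.

*Step 3. Constructing $A$.* Suppose that $|S|\le k$ and that $\mathcal F_q$ resolves $S$. If $h\in\ker B$ sums to zero on all members of $\mathcal F_q$ disjoint from $S$, then $\Phi h=\Phi c$ for some $c$ supported in $S$. It follows that $Bc=Bh=0$, so $c=0$ and $\Phi h=0$.

On $\ker B$, the vector $\Phi h$ is therefore a linear function of these sums. As there are finitely many pairs $(S,q)$, a single constant $\Gamma>0$ satisfies

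$$\|\Phi h\|_1\le\Gamma\max\{|h(F)|:F\in\mathcal F_q,\ F\cap S=\emptyset\}\tag{20}$$

for all of them and all $h\in\ker B$. An empty maximum is taken to be zero.

The compact set $\{h:\|h\|_1=1,\ 2\sigma_k(h)_1\le1\}$ is disjoint from $\ker\Phi$ by the NSP. Hence there is $\rho>0$ such that

$$h\ne0,\quad\|\Phi h\|_1\le\rho\|h\|_1\quad\Longrightarrow\quad\|h\|_1<2\sigma_k(h)_1.\tag{21}$$

Choose $\theta\in(0,1)$ and then $\eta>0$ so that

$$\theta^{1-p_0}\gamma^{p_0}<1,\qquad\Gamma\eta(1+1/\theta)\le\rho.$$

Let the rows of $A$ be

$$\big(\eta\mathbf 1_{E_q}\pm\mathbf 1_F\big)^T,\qquad q\in[Q],\ F\in\mathcal F_q.$$

Their number is at most $2QD(24kL^6+R)$, which gives (18).

*Step 4. Verifying the layered NSP.* Let $0<p\le p_0$, so that $\theta^{1-p}\gamma^p<1$. Fix $y$, and let $x,z$ be as in Definition 2. Put $S=\operatorname{supp}(x)$ and $h=z-x\in\ker B\setminus\{0\}$. We prove (9) for every $T\subseteq S$, in the equivalent form

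$$\sum_{j\in S\setminus T}\big(|x_j|^p-|z_j|^p\big)<\|h_{S^c}\|_p^p.\tag{22}$$

This is immediate if $x=0$. Otherwise, let $\mu=|x_i|$ be the smallest modulus of a nonzero entry of $x$. There are two cases.

(i) Suppose that $\|h\|_1\le\theta\mu$. This case reflects the known local minimality of basic solutions when $p<1$; see [24]. Since $(1-s)^p\ge1-s$ for $0\le s\le1$, we have

$$|x_j|^p-|z_j|^p\le|x_j|^{p-1}|h_j|$$

for $j\in S$. The left side of (22) is thus at most

$$\mu^{p-1}\|h\|_1\le\theta^{1-p}\|h\|_1^p<\gamma^{-p}\|h\|_1^p\le\|h_{S^c}\|_1^p\le\|h_{S^c}\|_p^p,$$

where the third inequality uses (19).

(ii) Suppose that $\|h\|_1>\theta\mu$. Let $q$ serve $(S,i)$, and let $F\in\mathcal F_q$ be disjoint from $S$. Both rows $(\eta\mathbf 1_{E_q}\pm\mathbf 1_F)^T$ take the value $\eta x_i\ne0$ at $x$. Since $x$ and $z$ are compatible,

$$\operatorname{sign}(x_i)\big(\eta z(E_q)\pm z(F)\big)\ge0.$$

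Consequently,

$$|h(F)|=|z(F)|\le\eta|z(E_q)|\le\eta(\mu+\|h\|_1)\le\eta(1+1/\theta)\|h\|_1.$$

By (20) and (21), $\|h\|_1<2\sigma_k(h)_1$. Let $U$ index $k$ largest entries of $h$ in modulus. Then $\|h_U\|_1<\|h_{U^c}\|_1$, and $t=\min_{j\in U}|h_j|$ is positive. Hence

$$\|h_S\|_p^p\le\|h_U\|_p^p\le t^{p-1}\|h_U\|_1<t^{p-1}\|h_{U^c}\|_1\le\|h_{U^c}\|_p^p\le\|h_{S^c}\|_p^p.$$

The left side of (22) is at most $\|h_S\|_p^p$, so (22) holds in this case too.

Thus $(A,B)$ has the layered $l_p$-NSP of order $k$ with respect to every $y$, and Theorem 2 completes the proof. ∎

A three-valued sign can be obtained from two binary measurements, with rows $a$ and $-a$. Theorems 4 and 5 therefore give the same orders for a quantizer with two outputs.

## 5. Conclusions

For $0<p\le1$, the layered NSP characterizes stability, in the sense of (4), of 1-bit CS with a quadratic constraint. When stability is required for all signals, sign measurements do not weaken the condition on $B$ for $p=1$. For each $p<1$, suitably designed signs reduce it to linear independence of every $k$ columns. With exactly $k\ge3$ linear measurements and $n\ge k^3$, the least number of signs is $k^3$ up to logarithmic factors.

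It remains open to close the logarithmic gap between (17) and (18), and to determine how many signs $l_p$-minimization needs when $l>k$. We also do not know whether the optimal coefficient in Theorem 3 can be approached with as few signs as in Theorem 5.
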